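\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{A Direct Proof of Minimax Optimality in Regression Discontinuity Designs under Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \citet{KKa} showed that, in a sharp regression discontinuity design with a
  Lipschitz and (partially) monotone regression function, a recentered kernel
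  estimator gives the shortest fixed-length affine confidence interval with
  uniform coverage. We give a short proof of this theorem that uses only
  calculus. The main step is to trim an arbitrary affine estimator, keeping in
  each treatment group only the unit of positive weight nearest to the cutoff.
  After recentering, this increases neither the variance nor the worst-case
  bias. The length can then be minimized over a product of two simplices, where
  the first-order condition is the kernel formula. No modulus of continuity or
  minimax theorem is needed. The argument also shows that the optimal tuning
  parameter exists, and that the adaptive one-sided interval of the same paper
  has exactly the nominal worst-case coverage.
\end{abstract}

\section{Introduction}

Honest confidence intervals (CIs) for regression discontinuity (RD) designs
account for the largest bias that an estimator can have over a stated function
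space \citep{AK18,IW19}. Their finite-sample optimality is usually deduced from
the theory of \citet{Donoho94}, which applies to linear functionals on convex
parameter spaces. \citet{KKa}, henceforth KK, take this route for regression
functions that are Lipschitz in $d$ running variables and monotone in some of
them. Their main result, Theorem 3.1, states that an explicit kernel CI has exact
worst-case coverage and is the shortest fixed-length affine CI with that
coverage.

Their proof has four layers. The modulus of continuity for the value of a
function at a point is taken from a companion paper \citep{KKb}. Two such moduli
are combined into the modulus for the RD parameter, together with a pair of
extremal functions. This modulus is differentiated using a lemma from the
working paper version of \citet{AK18}. Finally, Donoho's theorem supplies an
optimal estimator, which is reduced algebraically to the kernel form.

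We prove the theorem without any of these results, by minimizing the length
directly over the weights of the estimator. The obstacle to doing so is that the
worst-case bias is the value of a linear program, since the values of the
regression function at different points constrain one another. For nonnegative
weights, however, the program is trivial and its value is linear in the weights.
We show by a trimming argument that every affine estimator is dominated by one
with nonnegative weights (Lemma \ref{lem:trim}). What remains is to minimize a
smooth function on a compact set, and the first-order condition gives KK's
kernel and bandwidths.

The proof allows any dimension, any set of monotone variables, any monotone norm
and heteroskedastic errors. The competing estimators may have any intercept and
weights of either sign. We make explicit two conventions that KK leave implicit:
the confidence level is at least one half, and the two mean outcome functions
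satisfy the shape restrictions on the whole support. Appendix \ref{app:conv}
shows that the statement is false if either convention is simply dropped. It
also determines exactly when the second one can be dropped, and our proof covers
all of those cases.

Optimizing directly over weights is an old idea; see \citet{SY78} and
\citet{RNL05}, and \citet{IW19} for a numerical version in RD designs. In the
classes of \citet{SY78} the approximation errors at different points can be
chosen separately, so the obstacle above does not arise. The closest precedent
for our last step is Theorem 3.1 of \citet{AL16}, who obtain triangular weights
from the first-order conditions on a simplex. They impose nonnegativity from the
start and minimize an error bound. \citet{ISY25} reduce minimax linear
estimation under a Lipschitz condition and known variances to a quadratic program
on a simplex, deriving nonnegativity from Donoho's theory. We have not seen the
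trimming argument elsewhere, but the functions it uses are not ours: the two
envelopes and their truncations are among the extremal functions of \citet{KKb}.

Another route to optimality is through the bias--variance frontier
\citep{Low95,AK18}. There one verifies that each kernel estimator lies on the
frontier and then matches every competitor to a point of it, which requires
attention to the two ends of the frontier. Our argument needs no such matching,
and it yields the existence of an optimal tuning parameter at no extra cost.

Section \ref{sec:setting} fixes notation. Section \ref{sec:mm} states the theorem
and explains the idea of the proof. Section \ref{sec:adpt} treats KK's second
theorem, on one-sided CIs, and Section \ref{sec:conc} concludes. The complete
proofs are in Appendix \ref{app:proofs}.

\section{Setting}
\label{sec:setting}

Let $\X\subset\R^d$ be a hyperrectangle, partitioned into a treatment region
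$\X_t$ and a control region $\X_c$. The cutoff of interest is the point $0\in\X$,
which lies on the boundary of both regions. For $q\in\{t,c\}$, let
$I_q=\{i: x_i\in\X_q\}$, and assume that both groups are nonempty. We write
$q(i)$ for the group of observation $i$, and set $\eps_i=1$ on $I_t$ and
$\eps_i=-1$ on $I_c$. For a pair $f=(f_t,f_c)$ of mean outcome functions, the
data and the parameter are
\[
  y_i=f_{q(i)}(x_i)+u_i\quad(i=1,\dots,n),\qquad L_{RD}f=f_t(0)-f_c(0).
\]
The errors are independent with variances $\sigma_i^2>0$. For an estimator
$\widehat L$, let $\bias_f(\widehat L)=E_f\widehat L-L_{RD}f$.

\subsection{Function space}

Fix $C>0$, a possibly empty set $\V\subseteq\{1,\dots,d\}$, and a norm
$\|\cdot\|$ that is nondecreasing in the absolute value of each coordinate. Write
$z\preceq x$ if the coordinates of $x-z$ are nonnegative on $\V$ and zero off
$\V$. Let $\Lambda(C)$ consist of the functions $g:\X\to\R$ such that
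\begin{equation}
  \label{eq:class}
  |g(x)-g(z)|\le C\|x-z\|\ \text{ for all }x,z,\qquad
  g(z)\le g(x)\ \text{ whenever }z\preceq x.
\end{equation}
This class is closed under adding constants and under pointwise minima and
maxima. The parameter space is $\F(C)=\Lambda(C)\times\Lambda(C)$.

\begin{remark}[Domain of the restrictions]
  KK's wording asks $f_q$ to satisfy \eqref{eq:class} only within $\X_q$. Our
  proof applies to that reading as well for the usual assignment rules,
  including the three types in their Appendix C. See Proposition
  \ref{prop:domain}.
\end{remark}

\subsection{Optimal kernel and bandwidths}

Let $[a]_+=\max\{a,0\}$. Let $(x)_{\V+}$ be the vector obtained from $x$ by taking
positive parts of the coordinates in $\V$, and let $(x)_{\V-}=-(-x)_{\V+}$. KK's
kernel is $K(x)=[1-\|(x)_{\V+}\|-\|(x)_{\V-}\|]_+$. We abbreviate
\[
  p(x)=C\|(x)_{\V+}\|,\qquad m(x)=C\|(x)_{\V-}\|=p(-x),
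\]
and put $p_i=p(x_i)$, $m_i=m(x_i)$ and $r_i=p_i+m_i$. The number $r_i$ serves as
the distance of observation $i$ from the cutoff. It is positive unless $x_i=0$.

For $\delta>0$, let $(\omega_t^*,\omega_c^*)$ be the solution of
\begin{equation}
  \label{eq:bw}
  \max_{b\in\R^2}\ b_t+b_c\quad\text{subject to}\quad
  G(b):=\sum_{i=1}^n\frac{[b_{q(i)}-r_i]_+^2}{\sigma_i^2}=\delta^2 .
\end{equation}
It exists, is unique and is positive by Lemma \ref{lem:bw}. The bandwidths are
$h_q=\omega_q^*/C$.\footnote{KK write \eqref{eq:bw} in two stages: they divide
  $\delta^2$ between the groups, solve for each $b_q$, and maximize over the
  division. They also list $\delta=0$, where the estimator is undefined.}

\section{Minimax Two-sided CI}
\label{sec:mm}

A fixed-length affine CI has the form $[\widehat L-\chi,\widehat L+\chi]$, where
$\widehat L=a+\sum_i\eps_iw_iy_i$ and where $a\in\R$, $w\in\R^n$ and $\chi\ge0$
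are nonrandom. It has uniform coverage if it contains $L_{RD}f$ with probability
at least $1-\alpha$ for every $f\in\F(C)$. For $B\ge0$ and $S>0$, let
$\chi(B,S)$ be the $1-\alpha$ quantile of $|N(B,S^2)|$.

KK's estimator is a difference of two recentered weighted averages. Let
\[
  \Delta=\Big\{v\in[0,\infty)^n:\ \sum_{i\in I_t}v_i=\sum_{i\in I_c}v_i=1\Big\},
  \qquad
  \widehat L_v=\sum_{i=1}^n\eps_iv_i\Big(y_i-\frac{p_i-m_i}{2}\Big).
\]
In this notation their construction is the following.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Procedure 1} \emph{(KK).}
\smallskip\hrule\medskip
\begin{enumerate}
\item For each $\delta>0$, compute the bandwidths and the weights
  \[
    v_i(\delta)=\frac{K(x_i/h_q)/\sigma_i^2}{\sum_{l\in I_q}K(x_l/h_q)/\sigma_l^2},
    \qquad i\in I_q .
  \]
\item Compute
  \[
    s(\delta)=\frac{\delta/\omega_t^*}{\sum_{i\in I_t}K(x_i/h_t)/\sigma_i^2},
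    \qquad
    \beta(\delta)=\frac{\omega_t^*+\omega_c^*-\delta s(\delta)}{2}.
  \]
\item Let $\delta^*$ minimize $\chi(\beta(\delta),s(\delta))$. The interval
  $CI^{\mathrm{mm}}$ has center $\widehat L_{v(\delta^*)}$ and half-length
  $\chi(\beta(\delta^*),s(\delta^*))$.
\end{enumerate}
\smallskip\hrule
\end{minipage}
\medskip

\begin{assumption}
  \label{as:gauss}
  The design points are fixed, and the errors are independent $N(0,\sigma_i^2)$
  variables with known variances.
\end{assumption}

\begin{theorem}[KK, Theorem 3.1]
  \label{thm:mm}
  Let Assumption \ref{as:gauss} hold and let $0<\alpha\le1/2$. Then a minimizer
  $\delta^*\in(0,\infty)$ exists. For any minimizer,
  \[
    \inf_{f\in\F(C)}P_f\big(L_{RD}f\in CI^{\mathrm{mm}}\big)=1-\alpha,
  \]
  and no fixed-length affine CI with uniform coverage is shorter than
  $CI^{\mathrm{mm}}$.
\end{theorem}

The idea of the proof is as follows. The increment $f_q(x_i)-f_q(0)$ ranges over
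the interval $[-m_i,p_i]$, which has length $r_i$, and $\widehat L_v$ subtracts
its midpoint. For $v\in\Delta$, the worst-case absolute bias and the standard
deviation of $\widehat L_v$ are therefore
\begin{equation}
  \label{eq:BS}
  B(v)=\frac12\sum_{i=1}^nv_ir_i,\qquad
  S(v)=\Big(\sum_{i=1}^n\sigma_i^2v_i^2\Big)^{1/2}.
\end{equation}
Each partial derivative of $\chi(B(v),S(v))$ is then a combination of $r_i$ and
$\sigma_i^2v_i$ with positive coefficients. At a minimum these derivatives agree
across the observations of a group that receive weight. Thus $\sigma_i^2v_i$
falls linearly in $r_i$ until it reaches zero, which is the shape of $K$.

To see why $\Delta$ suffices, suppose that a competitor gives the weights
$(0.7,-0.3,0.5,0.1)$ to four treated observations with $r_1<r_2<r_3<r_4$.
Trimming replaces them by $(0.7,0,0.3,0)$. No weight grows in absolute value, so
the variance does not increase. For the bias, we test the competitor on two
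functions that separate as fast as possible up to distance $r_3$ and then run
parallel. This pair does not distinguish between weight placed at $r_3$ and
weight placed further out. Inside $r_3$, trimming has only raised the weights,
and so has moved weight toward the cutoff.

\section{Adaptive One-sided CI}
\label{sec:adpt}

KK's second procedure intersects $J$ lower CIs, tuned to Lipschitz constants
$0\le C_1<\dots<C_J\le C$. Put $(e_i,e_i')=(p_i,m_i)$ on $I_t$ and
$(e_i,e_i')=(m_i,p_i)$ on $I_c$. Take $\tau\in(0,1/2)$, so that the normal
quantile $\delta=z_{1-\tau}$ is positive. For each $j$, let $(b_{jt},b_{jc})$
solve \eqref{eq:bw} with $r_i$ replaced by
\[
  r_{ij}=e_i+(C_j/C)e_i',
\]
and let $k_{ij}=[b_{jq(i)}-r_{ij}]_+$. KK's kernel takes the value
$k_{ij}/b_{jq(i)}$ at $x_i$, so their weights $v_{ij}$ are the numbers
$k_{ij}/\sigma_i^2$, normalized to sum to one in each group. Their $j$th endpoint
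is $\hat c_{j,\tau}=\sum_i\eps_iv_{ij}y_i-\beta_j-\delta s_j$, where
\[
  s_j=\frac{\delta}{\sum_{i\in I_t}k_{ij}/\sigma_i^2},\qquad
  \beta_j=\frac12\sum_{i=1}^nv_{ij}\Big(e_i-\frac{C_j}{C}e_i'\Big)
  +\frac{b_{jt}+b_{jc}-\delta s_j}{2}.
\]
They calibrate $\tau$ using a centered Gaussian vector $(V_{j,\tau})_{j\le J}$
with
\begin{equation}
  \label{eq:cov}
  \operatorname{Cov}(V_{j,\tau},V_{l,\tau})
  =\frac1{\delta^2}\sum_{i=1}^n\frac{k_{ij}k_{il}}{\sigma_i^2}.
\end{equation}

\begin{theorem}[KK, Theorem 4.2, with equality]
  \label{thm:adpt}
  Let Assumption \ref{as:gauss} hold, and let $\tau^*\in(0,1/2)$ solve
  $P(\max_jV_{j,\tau}>z_{1-\tau})=\alpha$. Then
  \[
    \inf_{f\in\F(C)}P_f\Big(L_{RD}f\ge\max_{j\le J}\hat c_{j,\tau^*}\Big)=1-\alpha .
  \]
\end{theorem}

The comparison with a centered Gaussian vector is KK's argument. What is simpler
here is the verification of the bias and variance formulas. KK state the
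inequality ``$\ge$''; equality holds because one function maximizes all $J$
biases at once.

\section{Conclusion}
\label{sec:conc}

The optimality of KK's interval rests on two features of the function space. The
upper and lower envelopes belong to the space, which makes the worst-case bias
linear in nonnegative weights. The space is also closed under adding constants
and taking minima, which allows any estimator to be trimmed. Of the criterion,
the minimization uses only that it is continuously differentiable with positive
partial derivatives when $B,S>0$. The same proof therefore shows that, for a
suitable $\delta$, the kernel estimator minimizes the worst-case mean squared
error $B^2+S^2$ among affine estimators.

\appendix

\section{Lemmas and Proofs}
\label{app:proofs}

Throughout, $B(v)$ and $S(v)$ are defined by \eqref{eq:BS}. Clearly
$\sd(\widehat L_v)=S(v)$.

\subsection{Lemmas}

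\begin{lemma}[Envelopes]
  \label{lem:env}
  The functions $p$ and $-m$ belong to $\Lambda(C)$, and every $g\in\Lambda(C)$
  satisfies
  \begin{equation}
    \label{eq:env}
    -m(x)\le g(x)-g(0)\le p(x).
  \end{equation}
  Consequently, $\max_{f\in\F(C)}|\bias_f(\widehat L_v)|=B(v)$ for every
  $v\in\Delta$.
\end{lemma}

\begin{proof}
  Since the norm is monotone, $p$ is nondecreasing for $\preceq$ and
  $|p(x)-p(z)|\le C\|(x)_{\V+}-(z)_{\V+}\|\le C\|x-z\|$ on all of $\R^d$. The same
  two properties then hold for $-m(x)=-p(-x)$. For $x\in\X$, the points
  $(x)_{\V-}\preceq x\preceq(x)_{\V+}$ lie in the hyperrectangle $\X$, so
  \[
    g(0)-m(x)\le g((x)_{\V-})\le g(x)\le g((x)_{\V+})\le g(0)+p(x).
  \]
  Finally,
  \[
    \bias_f(\widehat L_v)=\sum_iv_i\,\eps_i
    \Big(f_{q(i)}(x_i)-f_{q(i)}(0)-\frac{p_i-m_i}{2}\Big).
  \]
  By \eqref{eq:env}, the coefficient of $v_i$ lies in $[-r_i/2,r_i/2]$. It equals
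  $r_i/2$ for all $i$ when $f=(p,-m)$.
\end{proof}

\begin{lemma}[Trimming]
  \label{lem:trim}
  Suppose that $\widehat L=a+\sum_i\eps_iw_iy_i$ has
  $\overline B:=\sup_{f\in\F(C)}|\bias_f(\widehat L)|<\infty$. Then some
  $v\in\Delta$ satisfies $B(v)\le\overline B$ and $S(v)\le\sd(\widehat L)$.
\end{lemma}

\begin{proof}
  The bias is bounded over pairs of constant functions, so the $w_i$ sum to one
  in each group. Go through $I_q$ in increasing order of $r_i$, setting
  $v_i=[w_i]_+$ until the running total first reaches or exceeds one. Reduce the
  last of these weights so that the total is exactly one, let $b_q$ be the value
  of $r_i$ at that observation, and set the remaining weights to zero. Then
  $v\in\Delta$ and $v_i\le|w_i|$, so $S(v)\le\sd(\widehat L)$. Moreover,
  $v_i\ge w_i$ if $r_i<b_q$, and $v_i=0$ if $r_i>b_q$. With sums taken over
  $I_q$, this gives
  \begin{equation}
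    \label{eq:trim}
    \begin{aligned}
      \sum w_i\min\{r_i,b_q\}&=b_q-\sum w_i[b_q-r_i]_+\\
      &\ge b_q-\sum v_i[b_q-r_i]_+=\sum v_ir_i .
    \end{aligned}
  \end{equation}
  The function $g_q=\min\{p,\,b_q-m\}$ lies in $\Lambda(C)$, vanishes at $0$, and
  satisfies $g_q(x_i)+m_i=\min\{r_i,b_q\}$. Comparing $f=(g_t,-m)$ with
  $f'=(-m,g_c)$ and using \eqref{eq:trim}, we get
  \[
    2\overline B\ge\bias_f(\widehat L)-\bias_{f'}(\widehat L)
    =\sum_{i=1}^nw_i\min\{r_i,b_{q(i)}\}\ge2B(v).\qedhere
  \]
\end{proof}

The last lemma serves only to match triangular weights with KK's parameter
$\delta$. Its condition that both groups have the same normalizing constant
appears, for one running variable without monotonicity, in Section 2.1 of
\citet{AK18}.

\begin{lemma}[Bandwidths]
  \label{lem:bw}
  Let $r_1,\dots,r_n$ be any nonnegative numbers. For each $\lambda>0$ there is
  exactly one $b\in\R^2$ for which
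  \begin{equation}
    \label{eq:tri}
    v_i=\frac{[b_{q(i)}-r_i]_+}{\lambda\sigma_i^2}
  \end{equation}
  defines a point of $\Delta$. This $b$ is positive and is the unique solution of
  \eqref{eq:bw} for $\delta=\lambda S(v)$, and
  \begin{equation}
    \label{eq:id}
    \sum_iv_ir_i=b_t+b_c-\delta S(v).
  \end{equation}
  Every $\delta>0$ arises in this way.
\end{lemma}

\begin{proof}
  The sum $\sum_{i\in I_q}[b_q-r_i]_+/\sigma_i^2$ vanishes for
  $b_q\le\min_{I_q}r_i$ and then increases strictly and continuously to infinity.
  So it equals $\lambda$ at a unique $b_q>0$, which is continuous in $\lambda$.
  Hence $\delta=\lambda S(v)$ is continuous in $\lambda$. It takes every positive
  value because $S$ is bounded away from zero and infinity on $\Delta$.

  By \eqref{eq:tri}, $G(b)=\lambda^2S(v)^2=\delta^2$ and
  $\nabla G(b)=(2\lambda,2\lambda)$. The function $G$ is convex, and it is
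  strictly convex near $b$ because each group has a positive weight. Any other
  feasible $b'$ therefore satisfies
  \[
    0=G(b')-G(b)>2\lambda\,(b_t'+b_c'-b_t-b_c).
  \]
  For \eqref{eq:id}, note that $r_i=b_{q(i)}-\lambda\sigma_i^2v_i$ whenever
  $v_i>0$, multiply by $v_i$, and sum.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:mm}]
  \emph{Coverage.} Given $\delta>0$, take $\lambda$, $b$ and $v$ from Lemma
  \ref{lem:bw}. Then $\omega_q^*=b_q$ and $K(x_i/h_q)=[b_q-r_i]_+/b_q$, so
  \eqref{eq:tri} and \eqref{eq:id} give
  \begin{equation}
    \label{eq:match}
    v(\delta)=v,\qquad s(\delta)=\delta/\lambda=S(v),\qquad\beta(\delta)=B(v).
  \end{equation}
  Let $\Phi$ and $\phi$ be the standard normal distribution function and density.
  An interval of half-length $\chi>0$ around a Gaussian estimator with absolute
  bias $B$ and standard deviation $S>0$ covers with probability
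  \begin{equation}
    \label{eq:cover}
    \Phi\Big(\frac{\chi-B}{S}\Big)+\Phi\Big(\frac{\chi+B}{S}\Big)-1 .
  \end{equation}
  This decreases strictly to zero in $B\ge0$, and it equals $1-\alpha$ at
  $\chi=\chi(B,S)$. By \eqref{eq:match} and Lemma \ref{lem:env}, the interval
  built from any $\delta>0$ has worst-case coverage exactly $1-\alpha$.

  \emph{Reduction to $\Delta$.} At $\chi=\chi(B,S)$, the first term of
  \eqref{eq:cover} exceeds $1-\alpha\ge1/2$, so $\chi>B$. With
  $\phi_\pm=\phi((\chi\pm B)/S)$, implicit differentiation gives, for $B>0$,
  \[
    \chi_B=\frac{\phi_--\phi_+}{\phi_-+\phi_+}>0,\qquad
    \chi_S=\frac{(\chi-B)\phi_-+(\chi+B)\phi_+}{S(\phi_-+\phi_+)}>0 .
  \]
  Also $B(v)>0$ on $\Delta$, because one of the two regions does not contain the
  origin. Now take any fixed-length affine CI with uniform coverage. Its center
  $\widehat L$ is not constant, since $L_{RD}f$ is unbounded. By
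  \eqref{eq:cover}, its worst-case absolute bias $\overline B$ is finite and its
  half-length is at least $\chi(\overline B,\sd(\widehat L))$. By Lemma
  \ref{lem:trim}, the half-length is thus at least the minimum over the compact
  set $\Delta$ of
  \[
    H(v)=\chi(B(v),S(v)).
  \]

  \emph{First-order condition.} Let $v$ attain this minimum. At $v$,
  \[
    \frac{\partial H}{\partial v_i}=\frac{\chi_B}{2}\big(r_i+\lambda\sigma_i^2v_i\big),
    \qquad\text{where }\lambda=\frac{2\chi_S}{\chi_B\,S(v)}>0 .
  \]
  Let $b_q=\min_{i\in I_q}(r_i+\lambda\sigma_i^2v_i)$. Every $i\in I_q$ with
  $v_i>0$ attains this minimum, since otherwise moving a little of its weight to
  an index that does would lower $H$. Every $i\in I_q$ with $v_i=0$ has
  $r_i\ge b_q$. Hence $v$ has the form \eqref{eq:tri}, and $v=v(\delta)$ for
  $\delta=\lambda S(v)$. By \eqref{eq:match}, Procedure 1 minimizes
  $H(v(\delta))$. Its minimum is therefore attained and equals $\min_\Delta H$.
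\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adpt}]
  Let $\delta=z_{1-\tau^*}$. Lemma \ref{lem:bw}, applied to the $r_{ij}$, gives
  $\lambda_j>0$ with $v_{ij}=k_{ij}/(\lambda_j\sigma_i^2)$ and
  $s_j=\delta/\lambda_j=S(v_{\cdot j})$. By \eqref{eq:id},
  $\beta_j=\sum_iv_{ij}e_i$. The variables
  $V_j=\delta^{-1}\sum_i\eps_ik_{ij}u_i/\sigma_i^2$ are centered and jointly
  Gaussian with covariances \eqref{eq:cov}, and
  \[
    \hat c_{j,\tau^*}-L_{RD}f=s_j(V_j-\delta)
    +\sum_iv_{ij}\Big(\eps_i\big(f_{q(i)}(x_i)-f_{q(i)}(0)\big)-e_i\Big).
  \]
  The last sum is nonpositive by \eqref{eq:env}, and it vanishes for all $j$ at
  $f=(p,-m)$. The largest probability of noncoverage is therefore
  $P(\max_jV_j>\delta)=\alpha$.
\end{proof}

\section{The Two Conventions}
\label{app:conv}

This appendix concerns the scope of Theorem \ref{thm:mm} and is not used in its
proof.

\medskip
\noindent\textbf{Confidence level.} Optimality can fail for every
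$\alpha\in(1/2,1)$. Take $d=1$, $\V=\{1\}$ and unit variances, with two treated
observations at $-1$ and one control observation at $1$. Then $B(v)=C$ on all of
$\Delta$. Procedure 1 uses $v=(1/2,1/2,1)$, for which $S=\sqrt{3/2}$, whereas
$v=(1,0,1)$ has $S=\sqrt2$. By \eqref{eq:cover}, $\chi(C,S)-C\to z_{1-\alpha}S$ as
$C\to\infty$. Since $z_{1-\alpha}<0$, the second choice gives a shorter CI with
uniform coverage when $C$ is large.

\medskip
\noindent\textbf{Domain of the restrictions.} Let $\F'(C)$ be the larger class in
which $f_q$ is defined on $\X_q$ and satisfies \eqref{eq:class} only there, with
$f_q(0)$ understood as a limit within $\X_q$.

\begin{prop}
  \label{prop:domain}
  The conclusion of Theorem \ref{thm:mm} holds with $\F'(C)$ in place of $\F(C)$
  if and only if, for every $f\in\F'(C)$ and every $i$ with $v_i(\delta^*)>0$, the
  function $f_{q(i)}$ satisfies \eqref{eq:env} at $x_i$. This is the case whenever
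  the indicator of $\X_t$ is nondecreasing or nonincreasing for $\preceq$ on
  $\X$.
\end{prop}

\begin{proof}
  The lower bound on length persists for a larger class, so only coverage is at
  issue. Write $v=v(\delta^*)$. Under the stated condition, the last step of
  Lemma \ref{lem:env} shows that the worst-case absolute bias of $\widehat L_v$
  is still $B(v)$. Conversely, suppose that $f_t(x_i)-f_t(0)>p_i$ for some
  $i\in I_t$ with $v_i>0$. Then the bias at $(\max\{f_t-f_t(0),p\},-m)$ exceeds
  $B(v)$, and coverage falls below $1-\alpha$. A violation of the lower bound, or
  a violation by $f_c$, is handled symmetrically.

  For the last claim, let $x,z\in\X_q$. The points $z+(x-z)_{\V+}\succeq x$ and
  $x-(x-z)_{\V+}\preceq z$ lie in $\X$, and monotonicity of the indicator puts at
  least one of them in $\X_q$. Applying \eqref{eq:class} through that point gives
  $f_q(x)-f_q(z)\le p(x-z)$. Letting $z\to0$ or $x\to0$ within $\X_q$ gives the
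  two bounds in \eqref{eq:env}.
\end{proof}

The indicator is monotone for a single cutoff when $d=1$, for every partition
when $\V=\emptyset$, and for the ``or'', ``and'' and weighted-average rules in
Appendix C of KK.

Some condition is needed, even for connected regions with nonempty interiors.
Take $\X=[-2,2]^2$, $\V=\{1,2\}$, the $\ell_1$ norm, $C=1$, and
\[
  \X_t=\{(a,-a):0\le a\le1\}\cup\big([1,2]\times[-2,-1]\big).
\]
The function $f_t(x)=\min\{\|x\|_1,2\}$ is $1$-Lipschitz. It is monotone within
$\X_t$, because any two distinct comparable points of $\X_t$ lie in the square,
where $f_t$ is constant. Yet $f_t(1,-1)-f_t(0)=2>1=p(1,-1)$. Coverage over
$\F'(C)$ therefore fails if, for instance, $(1,-1)$ is the only treated design
point. A later version of \citet{KKb} imposes a related condition on the domain,
namely that it contain $(x)_{\V+}$ and $(x)_{\V-}$, in our notation, whenever it
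contains $x$.

\end{document}
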